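# Sampling under Orthogonality Constraints at the Euclidean Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a non-log-concave density on a product of Stiefel manifolds under a log-Sobolev inequality. In $\mathbb R^n$, the same task takes $\tilde O(\kappa\sqrt n)$ first-order queries, where $\kappa$ is the condition number and the accuracy enters only through logarithms. General guarantees on manifolds are weaker, and they rely on exponential maps, exact Brownian motion or heat kernels. We close this gap with a sampling counterpart of the merit function used in retraction-free optimization. The resulting algorithm needs $\tilde O(\kappa\sqrt n)$ queries from any feasible starting point and handles the constraint by matrix multiplications alone. More generally, we reduce the problem to $\tilde O(\kappa)$ nearly Gaussian Euclidean problems. We also prove a converse, so the two settings have the same optimal dimension exponent. The reduction extends to general smooth equality constraints.

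## I. Introduction

We consider the problem of drawing a sample from

$$
\mu(dU)\propto e^{-f(U)}\sigma(dU),\qquad U\in M\triangleq \mathrm{St}(d,r)^m,\tag{1}
$$

where $\mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}:x^\top x=I_r\}$, $d\ge2$, and $\sigma$ is the uniform measure. For $r=d$ we take $M=\mathrm{SO}(d)^m$. The potential $f$ is smooth and need not be convex in any sense. Problem (1) arises in Bayesian low-rank models [2], private principal component analysis [3] and low-rank semidefinite programming [4].

The unconstrained problem is well understood. If $f$ is $L$-smooth on $\mathbb R^n$ and $\mu$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$, then $\tilde O(\sqrt n\,L/\alpha)$ queries suffice, with polylogarithmic dependence on the accuracy [5], [6]. To our knowledge, it has been open whether this rate is attainable for (1), even on the sphere (Table I).

Our approach comes from retraction-free optimization. Sun, Chen, Garcia and Shahrampour [1], building on [8], [9], let the iterates leave the manifold while keeping them in a safety region. A smooth ambient merit function then converts a Riemannian Polyak–Łojasiewicz condition into a Euclidean one, so Euclidean tools apply.

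Two obstacles arise in carrying this idea over to sampling. First, a merit function with the right minimizers need not have the right Gibbs measure. Second, sampling noise leaves their Frobenius-norm safety region unless the step size is $O(1/n)$. We overcome the first with a symmetry of the polar decomposition, and the second by measuring safety in the spectral norm.

**Table I.** Guarantees under an LSI. The regularity assumptions differ between rows.

| Method | Geometric primitive | Accuracy | Dimension |
|---|---|---|---|
| Riemannian Langevin [4] | exact Brownian motion | $\mathrm{poly}(1/\varepsilon)$ | $n$ |
| Riemannian proximal sampler [7] | heat kernel | $\mathrm{polylog}(1/\varepsilon)$ | $n$ |
| Landing Langevin [16] | constraint derivatives | continuous time | – |
| Unconstrained [5], [6] | – | $\mathrm{polylog}(1/\varepsilon)$ | $\sqrt n$ |
| **This paper** | matrix products | $\mathrm{polylog}(1/\varepsilon)$ | $\sqrt n$ |

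### A. Contributions

Let $n=mdr$ and $\kappa=1+(L+d)/\alpha$. For $d\ge3$ and the best constant $\alpha$, we show that $\kappa=O(1+L/\alpha)$, so the geometry costs only a constant factor.

- We reduce (1) to $\tilde O(\kappa)$ unconstrained problems with condition number close to one (Theorem IV.4). Every query bound for those problems therefore transfers to (1).
- We obtain a sampler with $\tilde O(\kappa\sqrt n)$ queries that needs no warm start and no matrix factorization (Theorem IV.6).
- We give a reduction in the opposite direction, which shows that the optimal dimension exponents coincide (Theorem IV.7).
- We extend the query bound to general compact equality-constrained manifolds (Theorem IV.8).

## II. Related Literature

### A. Sampling on Manifolds

Discretized Riemannian Langevin dynamics are analyzed in [4], [10]–[12]. Their bias makes the cost polynomial in $1/\varepsilon$.

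The closest work is the Riemannian proximal sampler of Guan, Balasubramanian and Ma [7]. It reaches high accuracy given oracles for Brownian increments and for heat-kernel posteriors. Its rejection-based implementation uses a step size inversely proportional to the dimension.

Metropolized geodesic walks are studied in [13], [14]. The latter gives dimension-free warm-start bounds for Bingham–von Mises–Fisher laws with parameters of fixed size, and in that regime its bound is smaller than ours. Algorithms for particular exponential families appear in [23], [24]. Sufficient conditions for an LSI, which we take as a hypothesis, are given in [4], [22].

### B. Infeasible and Proximal Methods

Landing-type diffusions were proposed in [15], [16], with convergence results in continuous time. Sampling in the ambient space and then projecting underlies polar expansion [17] and the reprojected chains of [18]. Composing the objective with a map that approximately restores feasibility is the constraint-dissolving technique [19].

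Our outer loop modifies the proximal sampler of [20], and its contraction argument is from [21]. Our inner sampler is due to Fan, Yuan and Chen [5]. What we add is a Jacobian-free Euclidean representation of the constrained proximal step, with errors controlled at a step size of order $1/(L+d)$, together with the converse reduction.

## III. Preliminaries

### A. Notations

Elements of $\mathcal X=(\mathbb R^{d\times r})^m\cong\mathbb R^n$ are treated as block-diagonal matrices. The Frobenius, spectral and nuclear norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. For a Hessian, $\|\nabla^2f\|$ is the operator norm with respect to $|\cdot|$. The polar factor of a full-rank $x$ is $\Pi x=x(x^\top x)^{-1/2}$. We write $\gamma_h=N(0,hI)$, and $\xi$ always denotes a fresh standard Gaussian.

The letters $c,C$ denote positive absolute constants. The target accuracy is $\varepsilon\in(0,1/2)$, and $\tilde O$ hides powers of

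$$\ell\triangleq\log\big(2n\kappa(L+d)/\varepsilon\big).$$

We work in exact real arithmetic.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. By the product rule, there is $C_\chi\ge1$ with the following property. If $w(0)=0$, $\nabla w(0)=0$ and $\|\nabla^2w\|\le a$ on $\{|z|\le2R\}$, then

$$
\big\|\nabla^2\big[\chi(|z|/R)\,w(z)\big]\big\|\le C_\chi a\quad\text{for all }z.\tag{2}
$$

We set $c_0=10^{-3}/C_\chi$ and $\rho=1/40$.

### B. Technical Assumptions

The *safety region* is

$$\mathcal S=\{x\in\mathcal X:\ \|x-U\|_2\le 1/10\text{ for some }U\in M\}.$$

A query at $x\in\mathcal S$ returns $f(x)$ and $\nabla f(x)$.

**Assumption III.1 (Smoothness).** On $\mathcal S$, the function $f$ is $C^2$, with $\|\nabla^2f\|\le L$ and $\|\nabla f\|_2\le L$.

**Assumption III.2 (LSI).** Every smooth $\phi$ on $M$ satisfies $\mathrm{Ent}_\mu(\phi^2)\le\frac2\alpha\mathbb E_\mu|\mathrm{grad}\,\phi|^2$, where the gradient is taken in the embedded metric.

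The next lemma shows that the gradient bound follows from intrinsic smoothness, and that the term $d$ in $\kappa$ is harmless.

**Lemma III.3.**

1. If $f$ is a $C^2$ function on $M$ alone, with Riemannian Hessian of norm at most $L$, then $f\circ\Pi$ satisfies Assumption III.1 with constant $CL$.
2. If $d\ge3$ and Assumption III.1 holds with $L\le d/48$, then Assumption III.2 holds with $\alpha=d/24$. Consequently, for $d\ge 3$ and any $L$, the best constant $\alpha$ gives $\kappa\le C(1+L/\alpha)$.

By part 1, our query bounds also hold under purely intrinsic assumptions, with all queries made on $M$.

**Definition III.4 (Euclidean Benchmark).** Consider the densities proportional to $e^{-|z|^2/2-g(z)}$ on $\mathbb R^n$ with $g(0)=0$, $\nabla g(0)=0$ and $\|\nabla^2g\|\le c_0$. Let $\mathsf E(n,\eta)$ be the least number of queries to $(g,\nabla g)$ that suffices to sample each of them within total variation (TV) distance $\eta$.

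### C. A Smooth Merit Function for Sampling

Let $p(x)=\frac14|x^\top x-I|^2$. A *landing step* follows the normal component of the landing field:

$$
P(x)=x-\tfrac12\nabla p(x)=x-\tfrac12x(x^\top x-I).
$$

This is also one Newton–Schulz iteration, and its iterates converge to $\Pi x$. Given a tolerance $\eta\in(0,1/2)$ and a large absolute constant $C_\star$, set

$$
\frac1h=C_\star\Big(L+d+\log\frac n\eta\Big),\qquad \delta=h\eta,\qquad J=\Big\lceil\log_2\log_2\frac n\delta\Big\rceil.\tag{3}
$$

We call $x\in\mathcal S$ *landed* if $\|x-\Pi x\|_*\le\delta$.

Let $\mathrm{clip}(z)$ replace each singular value $t$ of $z$ by $t\chi(t/\rho)$. It is the identity when $\|z\|_2\le\rho$, and its output always has spectral norm at most $2\rho$. Clipping serves only to define our functions on all of $\mathcal X$, and Theorem IV.6 removes it.

For landed $y$, define

$$
\Lambda_y(z)=P^{J}\big(y+\mathrm{clip}(z)\big),\qquad
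\mathcal L_y(z)=f(\Lambda_y(z))+\frac{|z|^2}{2h},\qquad \nu_y\propto e^{-\mathcal L_y},\tag{4}
$$

where $P^J$ is the $J$-fold composition of $P$.

The merit function of [1], [9] is $f-\frac12\langle\nabla f,\nabla p\rangle+\gamma p$, whose first two terms linearize $f\circ P$. In (4) we iterate this correction and let the proximal term take the place of the penalty.

**Proposition III.5.** Let Assumption III.1 hold and let $y$ be landed. For every $z\in\mathcal X$:

1. $\Lambda_y(z)$ is landed, and $\Pi\Lambda_y(z)=\Pi(y+\mathrm{clip}(z))$.
2. $F_y=f\circ\Lambda_y$ satisfies $\|\nabla^2F_y(z)\|\le c_0/h$ and $\|\nabla F_y(z)\|_2\le c_0/h$.

Thus $\nu_y$ is strongly log-concave on all of $\mathcal X$, with condition number close to one.

## IV. Main Results

We first state the algorithm and the ideal chain that it tracks. We then bound its error and its cost, and finish with the converse and the extension.

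### A. The Proximal Landing Sampler

> **Algorithm 1.** Input: any $x_0\in M$, the parameters (3), and $K$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $y_k=\Lambda_{x_k}(\sqrt h\,\xi)$.
> 2. Draw $z_k$ from $\nu_{y_k}$ with a Euclidean sampler, within TV distance $2\eta$.
> 3. Set $x_{k+1}=\Lambda_{y_k}(z_k)$.
>
> Output $x_K$.

The *ideal chain* moves from $U\in M$ to $Y=\Pi(U+\sqrt h\,\xi)$, and then draws its next state from $\mu_Y$. Here $\mu_Y$ is the conditional law of $U$ given $Y$ when $U\sim\mu$. Its transition kernel $\mathsf T$ preserves $\mu$. When $r=d$, we let $\sigma$ be uniform on $\mathrm O(d)^m$ and set $e^{-f}=0$ on the components other than $M$.

**Lemma IV.1 (Exactness).** If $X\in\mathcal X$ has density proportional to $\exp\big(-f(\Pi X)-|X-Y|^2/(2h)\big)$, then $\Pi X\sim\mu_Y$.

No Jacobian or heat kernel appears in this representation. The reason is that the forward step is projected as well, which makes its kernel symmetric. The projection only discards information, so the Euclidean contraction rate survives.

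**Lemma IV.2 (Contraction).** Under Assumption III.2, for all $U\in M$ and $K\ge1$,

$$\mathrm{KL}\big(\mathsf T^K(U,\cdot)\,\|\,\mu\big)\le\frac{2mr}{h}(1+\alpha h)^{-(K-1)}.$$

### B. Safety Analysis

The density in Lemma IV.1 is not log-concave, and it is discontinuous at rank-deficient matrices. The smooth merit function nevertheless approximates it to high accuracy.

**Proposition IV.3 (Safe Step Size).** Let Assumption III.1 hold, let $y$ be landed, and let $z\sim\nu_y$. Then $\mathbb P(\|z\|_2>\rho)\le\eta$, and the law of $\Pi\Lambda_y(z)$ is within TV distance $C\eta$ of $\mu_{\Pi y}$.

The bound holds for every landed $y$, which is why no warm start is needed.

### C. Global Convergence

**Theorem IV.4 (Reduction to Euclidean Sampling).** Let Assumptions III.1 and III.2 hold. Take $\eta=e^{-A\ell}$ for a large absolute constant $A$, and

$$K=1+\Big\lceil\Big(1+\frac1{\alpha h}\Big)\log\frac{4mr}{h\varepsilon^2}\Big\rceil=O(\kappa\ell^2).$$

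From every $x_0\in M$, the output of Algorithm 1 satisfies

$$\mathrm{TV}\big(\mathrm{Law}(\Pi x_K),\mu\big)\le\varepsilon,\qquad \|x_K-\Pi x_K\|_*\le\varepsilon .$$

The algorithm can be run with $O\big(\kappa\ell^2(\mathsf E(n,\eta)+\ell)\big)$ queries.

An arbitrary Euclidean sampler may query points where clipping is active, and these require a singular value decomposition. We show that the sampler of [5] avoids such points.

**Proposition IV.5 (Safe Inner Sampler).** Let Assumption III.1 hold and let $y$ be landed. The procedure in Appendix C samples $\nu_y$ within TV distance $\eta$ using $O(\sqrt n\log^3\frac n{h\eta})$ evaluations of $(\mathcal L_y,\nabla\mathcal L_y)$. With probability at least $1-2\eta$, its output and all its evaluation points satisfy $\|z\|_2<\rho$.

**Theorem IV.6 (Retraction-Free Sampling).** With this inner sampler, the guarantee of Theorem IV.4 holds with

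$$O\big(\kappa\sqrt n\,\ell^5\big)$$

queries. With probability at least $1-\varepsilon$, deleting every clip leaves the run unchanged. The algorithm without clipping performs no factorization or inversion, and uses $O(\log\ell)$ block matrix products per query.

As an example, take $f(U)=-\beta\sum_{i,j}B_{ij}\langle U_i,U_j\rangle$, where $B$ is symmetric with absolute row sums at most one. Assumption III.1 holds with $L=3\beta$. For $d\ge3$ and $0\le\beta\le d/144$, Lemma III.3 supplies the LSI, so $\tilde O(\sqrt{mdr})$ queries suffice with no further hypothesis.

### D. Optimality of the Reduction

**Theorem IV.7 (Converse).** Let $n'\ge1$ and $d\ge C(n'+\log(1/\varepsilon))$. Suppose an algorithm samples within TV distance $\varepsilon$ from every law (1) on the sphere $\mathrm{St}(d,1)$ that satisfies our assumptions with $L=d/48$ and $\alpha=d/24$. Then it makes at least $\mathsf E(n',3\varepsilon)$ queries in the worst case.

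These instances have $\kappa=O(1)$. Together, Theorems IV.4 and IV.7 give, for every $a\ge0$,

$$
\text{(1) can be solved with }\tilde O(\kappa n^a)\text{ queries}
\iff \mathsf E(n,\eta)\le n^a\,\mathrm{polylog}(n/\eta).
$$

We do not claim that $a=1/2$ is optimal. Any smaller Euclidean exponent carries over to (1).

### E. General Equality Constraints

Let $\Phi:\mathbb R^N\to\mathbb R^{N-n}$ be $C^3$, with compact zero set $M'$. Suppose that $\sigma_{\min}(D\Phi)\ge1$ on $M'$. Suppose also that $\|D^2\Phi\|\le\tau^{-1}$ and $\|D^3\Phi\|\le\tau^{-2}$ within distance $\tau$ of $M'$.

**Theorem IV.8.** Let $f$ be $C^2$, with $\|\nabla^2f\|\le L$ and $|\nabla f|\le L\tau$ on the convex hull of $M'$. Let $\mu\propto e^{-f}d\mathrm{vol}$ on $M'$ satisfy an LSI with constant $\alpha$, and set $\kappa'=1+(L+N/\tau^2)/\alpha$. From any point of $M'$, sampling $\mu$ within TV distance $\varepsilon$ reduces to $\tilde O(\kappa')$ instances of the $n$-dimensional Euclidean benchmark. In particular, $\tilde O(\kappa'\sqrt n)$ queries to $f$ suffice.

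Here $\tilde O$ hides logarithms of $N$, $\kappa'$, $1+L\tau^2$, $1+\mathrm{diam}(M')/\tau$ and $1/\varepsilon$. This theorem counts only queries to $f$ and treats the constraint equations as solved exactly. On $M$, Theorem IV.4 is sharper, since it has $d$ in place of $N=mdr$.

## V. Conclusion

A merit function built from landing steps turns each constrained proximal step into a nearly Gaussian Euclidean problem. As a result, orthogonality constraints do not change the dimension exponent of high-accuracy sampling, and the rate $\tilde O(\kappa\sqrt n)$ is attained without retractions. We have not determined the optimal dependence on $\kappa$, analyzed finite precision, or run experiments. It also remains open whether $N/\tau^2$ in Theorem IV.8 can be replaced by an intrinsic curvature bound.

## Appendix

### A. Useful Lemmas and Inequalities

We begin with standard consequences of strong log-concavity [25].

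**Lemma A.1.** Let $\nu\propto e^{-V}$ on $\mathbb R^n$ with $\nabla^2V\succeq I/v$.

- (a) $\nu$ satisfies an LSI with constant $1/v$, and $\log\mathbb E e^{\langle a,z-\mathbb Ez\rangle}\le v|a|^2/2$ for all $a$.
- (b) If $\nu(B)\ge1/2$, then $\nu(\mathrm{dist}(\cdot,B)>t)\le e^{-t^2/(2v)}$.
- (c) The ball of radius $C\sqrt{v(n+\log(1/\eta))}$ about the mode has mass at least $1-\eta$.
- (d) Adding $\langle a,\cdot\rangle$ to $V$ changes $\nu$ by at most $\sqrt v|a|$ in TV.

Part (d) follows from the LSI and Pinsker's inequality.

**Lemma A.2 ([21]).** Let $\nu$ be compactly supported or strongly log-concave, and let it satisfy the Euclidean LSI with constant $\alpha$. Then every $\nu'$ satisfies

$$\mathrm{KL}(\nu'*\gamma_h\|\nu*\gamma_h)\le\frac{\mathrm{KL}(\nu'\|\nu)}{1+\alpha h}.$$

*Proof.* Let $H(t)=\mathrm{KL}(\nu'*\gamma_t\|\nu*\gamma_t)$. Inverse LSI constants add under convolution, so $\nu*\gamma_t$ has constant $\alpha/(1+\alpha t)$. For $t>0$, the derivative $H'(t)$ is minus half the relative Fisher information. Hence $H'\le-\alpha H/(1+\alpha t)$. Integrate from $t_0$ to $h$, bound $H(t_0)$ by data processing, and let $t_0\to0$. ∎

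The lemma applies to $\mu$, because $|\mathrm{grad}\,\phi|\le|\nabla\phi|$.

**Lemma A.3.** Suppose a random $z\in\mathcal X$ satisfies

$$\log\mathbb Ee^{\theta\langle z,e\rangle}\le c_0|\theta|+2h\theta^2$$

for all $\theta\in\mathbb R$ and all rank-one $e\in\mathcal X$ with $|e|=1$. Then $\mathbb P(\|z\|_2>\rho/4)\le m\,81^de^{-c/h}$.

*Proof.* Take $1/4$-nets of the unit spheres of $\mathbb R^d$ and $\mathbb R^r$. They give at most $m9^{d+r}$ matrices $e$ such that $\|z\|_2\le2\max_e\langle z,e\rangle$. Since $\rho/8-c_0\ge0.002$, a Chernoff bound and a union bound finish the proof. ∎

By (3), this probability is at most $\eta$. The lemma applies in particular to $\sqrt h\,\xi$.

Call a $C^2$ map $\Psi$ *tame* if, at every point of its domain and for every $v$,

$$|D\Psi[v]|\le C|v|,\qquad\|D\Psi[v]\|_*\le C\|v\|_*,\qquad\|D^2\Psi[v,v]\|_*\le C|v|^2 .$$

By the chain rule, the composition of two tame maps is tame.

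**Lemma A.4.** The map clip is tame on $\mathcal X$. The maps $\Pi$ and $P^J$ are tame on $\mathcal S$, uniformly in $J$. For $x\in\mathcal S$, we have $\Pi P^Jx=\Pi x\in M$ and $\|P^Jx-\Pi x\|_2\le2^{-2^J}$.

*Proof.* Put $\Delta=x^\top x-I$, so that $\|\Delta\|_2\le1/4$ on $\mathcal S$. A landing step multiplies $x$ on the right by $I-\Delta/2\succ0$, which commutes with $x^\top x$. It therefore preserves the polar factor. That factor lies in $M$, because $x$ is joined to $M$ by a segment of full-rank matrices.

The step replaces $\Delta$ by $-\frac34\Delta^2+\frac14\Delta^3$. Hence $P^Jx=x\,g_J(\Delta)$, where

$$g_J(t)=\prod_{j<J}(1-t_j/2),\qquad t_0=t,\qquad t_{j+1}=-\tfrac34t_j^2+\tfrac14t_j^3 .$$

For complex $|t|\le1/2$ we have $|t_j|\le2^{-2^j}$. This gives the distance bound, and also $|g_J(t)|\le2$. By Cauchy's estimate, the Taylor coefficients of $g_J$ satisfy $|a_i|\le2^{i+1}$. The same holds for $(1+t)^{-1/2}$, which represents $\Pi$.

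Now differentiate $\sum_ia_ix\Delta^i$ term by term. The first and second derivatives of $x\Delta^i$ are sums of $O((i+1)^2)$ products. Each product keeps at least $i-2$ factors $\Delta$ and has at most three factors $x$ or $x^\top$. Hölder's inequality for Schatten norms bounds each of the three tameness constants by $C\sum_i(i+1)^22^i4^{-i}<\infty$.

Finally, let $q(t)=t\chi(|t|/\rho)$ and $H=\left(\begin{smallmatrix}0&z\\z^\top&0\end{smallmatrix}\right)$. Then $\mathrm{clip}(z)$ is the upper right block of $q(H)=\int\hat q(\omega)e^{i\omega H}d\omega$. By Duhamel's formula, $De^{i\omega H}[W]$ is bounded by $|\omega|$ times $W$ in every Schatten norm, and $\|D^2e^{i\omega H}[W,W]\|_*\le\omega^2|W|^2$. Since $\hat q$ is a Schwartz function, clip is tame. ∎

**Lemma A.5.** Under Assumption III.1, if $x'\in\mathcal S$ and $x$ has full rank with $\Pi x\in M$, then

$$|f(\Pi x)-f(\Pi x')|\le CL\|x-x'\|_* .$$

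*Proof.* Li's perturbation theorem [26] implies $\|\Pi x-\Pi x'\|_*\le4\|x-x'\|_*/\sigma_{\min}(x')$ for any two full-rank matrices. Since $\|\nabla f\|_2\le L$, it remains to join any $U,U'\in M$ by a path in $M$ of nuclear length at most $C\|U-U'\|_*$. We do this block by block.

Choose orthonormal complements $W,W'$ of $U,U'$ with $W^\top W'=\mathrm{diag}(\cos\theta_i)$ and $\theta_i\in[0,\pi/2]$. Then

$$\|W-W'\|_*=\sum_i2\sin\tfrac{\theta_i}2\le\sqrt2\sum_i\sin\theta_i=\sqrt2\,\|(U'-U)^\top W\|_* .$$

So the orthogonal matrix $Q=U'U^\top+W'W^\top$ satisfies $QU=U'$ and $\|Q-I\|_*\le3\|U-U'\|_*$.

If $\det Q=-1$, then $r<d$ and $\|Q-I\|_*\ge2$. Flipping the sign of one column of $W'$ corrects the determinant and at most doubles $\|Q-I\|_*$. We may thus write $Q=e^\Omega$ with $\Omega$ skew and $\|\Omega\|_*\le\frac\pi2\|Q-I\|_*$. The path $e^{t\Omega}U$, $t\in[0,1]$, has the required length. ∎

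### B. Proofs in Sections III, IV-A and IV-B

**Proof of Lemma III.3.** For part 1, work in one block $U$. Take orthonormal $a,b\in\mathbb R^d$, with $a\in\mathrm{span}\,U$ and $b$ either in that span or orthogonal to it. The curve $U(t)=e^{t(ba^\top-ab^\top)}U$ has period $2\pi$ and squared speed at most $2$. Its acceleration is $U(t)$ times a symmetric matrix, so it is a geodesic.

The derivative of $f$ along the curve vanishes somewhere in $[-\pi,\pi]$. Hence $|\langle\mathrm{grad}f(U),\dot U(0)\rangle|\le2\pi L$. The two choices of $b$ bound the spectral norms of the skew matrix $U^\top\mathrm{grad}f$ and of $(I-UU^\top)\mathrm{grad}f$, respectively. Thus $\|\mathrm{grad}f\|_2\le CL$.

Along $u(t)=\Pi(x+tv)$, the first two derivatives of $f$ are $\langle\mathrm{grad}f,\dot u\rangle$ and $\mathrm{Hess}f[\dot u,\dot u]+\langle\mathrm{grad}f,\ddot u\rangle$. Tameness of $\Pi$ bounds them by $CL\|v\|_*$ and $CL|v|^2$, which proves part 1.

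For part 2, fix $U_0\in M$ and lift $f$ to $Q\mapsto f(QU_0)$ on $\mathrm{SO}(d)^m$. In the Frobenius metric, this group has Ricci curvature $(d-2)/4\ge d/12$. Along a geodesic $e^{t\Omega}Q$, the second derivative of the lift is at most $L|\Omega|^2+L\|\Omega^2\|_*=2L|\Omega|^2$ in absolute value. The Bakry–Émery criterion gives an LSI with constant $d/12-2L\ge d/24$. It passes to $\mu$ through the $1$-Lipschitz map $Q\mapsto QU_0$. In the remaining case $L>d/48$, we have $L+d\le49L$. ∎

**Proof of Proposition III.5.** Since $\delta\le1/20$ and $2\rho=1/20$, the point $y+\mathrm{clip}(z)$ lies in $\mathcal S$. Part 1 follows from Lemma A.4 and $mr\,2^{-2^J}\le\delta$. The map $\Lambda_y$ is tame, so

$$|DF_y[v]|\le L\|D\Lambda_y[v]\|_*\le CL\|v\|_*,$$

$$|D^2F_y[v,v]|\le L|D\Lambda_y[v]|^2+L\|D^2\Lambda_y[v,v]\|_*\le CL|v|^2 .$$

For large $C_\star$ we have $CL\le c_0/h$, which proves part 2. ∎

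**Proof of Lemma IV.1.** Let $X\sim\gamma_h$. By left orthogonal invariance, $\Pi X$ has law $\sigma$ and is independent of $S=(X^\top X)^{1/2}$. The density of $N(U,hI)$ with respect to $\gamma_h$ is $\exp(\langle X,U\rangle/h-mr/(2h))$. Therefore $\Pi(U+\sqrt h\,\xi)$ has $\sigma$-density

$$k(U,Y)=e^{-mr/(2h)}\;\mathbb E_S\exp\big(\mathrm{tr}(SY^\top U)/h\big).$$

Because $S$ is symmetric, $k(U,Y)=k(Y,U)$. Bayes' rule now gives $\mu_Y(dU)\propto e^{-f(U)}k(Y,U)\sigma(dU)$. This is the image under $\Pi$ of $N(Y,hI)$ reweighted by $e^{-f\circ\Pi}$. ∎

**Proof of Lemma IV.2.** The kernel $\mathsf T$ is convolution with $\gamma_h$ followed by a fixed Markov kernel, and $\mu\mathsf T=\mu$. By data processing and Lemma A.2, each step divides the divergence by at least $1+\alpha h$. For the first step, convexity of KL gives

$$\mathrm{KL}\big(N(U,hI)\,\|\,\mu*\gamma_h\big)\le\mathbb E_{U'\sim\mu}\frac{|U-U'|^2}{2h}\le\frac{2mr}h .\qquad∎$$

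**Proof of Proposition IV.3.** By Proposition III.5, Lemma A.1 applies to $\nu_y$ with $v=2h$. Integration by parts gives $\mathbb Ez=-h\,\mathbb E\nabla F_y$, so $\|\mathbb Ez\|_2\le c_0$. Lemmas A.1(a) and A.3 then give $\mathbb P(\|z\|_2>\rho/4)\le\eta$, which proves the first claim.

Let $D(z)$ be the Frobenius distance from $z$ to $\{\|\cdot\|_2\le\rho/2\}$. If $t_i$ are the singular values of $z$, then $D^2=\sum_i(t_i-\rho/2)_+^2$. Lemma A.1(b) gives $\mathbb P(D>t)\le e^{-t^2/(4h)}$, and hence

$$\mathbb E\,e^{D^2/(8h)}\le2.\tag{5}$$

Put $Y=\Pi y$, and let $\nu^*$ be the law of $X-y$ for the variable $X$ of Lemma IV.1. Then $d\nu^*/d\nu_y\propto e^\Theta$, where

$$\Theta(z)=f(\Lambda_y(z))-f(\Pi(y+z))-\langle z,y-Y\rangle/h .$$

The last term is at most $\eta\|z\|_2$ in absolute value. By Proposition III.5,

$$|f(\Lambda_y(z))-f(\Pi(y+\mathrm{clip}(z)))|\le L\delta\le\eta .$$

It follows that $|\Theta|\le2\eta$ when $\|z\|_2\le\rho$.

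Now suppose $\|z\|_2>\rho$, so that $D\ge\rho/2$. Every $t>\rho$ satisfies $t\le\frac4\rho(t-\rho/2)^2$. Hence both $\|z\|_2$ and $\|z-\mathrm{clip}(z)\|_*$ are at most $4D^2/\rho$. If $\Pi(y+z)\notin M$, then $\Theta=-\infty$. Otherwise, Lemma A.5 and (3) give

$$\Theta\le C(L+1)D^2\le D^2/(16h).$$

Combining the two cases with (5), we obtain

$$\mathbb E|e^\Theta-1|\le C\eta+\mathbb E\big[e^{D^2/(16h)};\,D\ge\rho/2\big]\le C\eta+2e^{-\rho^2/(64h)}\le C\eta .$$

Thus $\mathrm{TV}(\nu^*,\nu_y)\le\mathbb E|e^\Theta-1|\le C\eta$. Under $\nu^*$, the point $\Pi(y+z)$ has law $\mu_Y$ by Lemma IV.1. Under $\nu_y$, it equals $\Pi\Lambda_y(z)$ with probability at least $1-\eta$. ∎

### C. Proofs in Section IV-C

**Proof of Theorem IV.4.** All iterates are landed by Proposition III.5. This gives the feasibility bound, since $\delta\le\varepsilon$.

Condition on the past up to $x_k$. The laws $N(x_k,hI)$ and $N(\Pi x_k,hI)$ are within $\delta/\sqrt h\le\eta$ in TV. By Lemma A.3, $\Pi y_k=\Pi(x_k+\sqrt h\,\xi)$ with probability at least $1-\eta$. Together with Proposition IV.3, this shows that the conditional law of $\Pi x_{k+1}$ is within $C\eta$ of $\mathsf T(\Pi x_k,\cdot)$.

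Couple the two chains step by step. Lemma IV.2 and Pinsker's inequality give

$$\mathrm{TV}(\mathrm{Law}(\Pi x_K),\mu)\le\varepsilon/2+CK\eta .$$

We have $K\le CA^2\kappa\ell^2$ and $\kappa e^{-\ell}\le\varepsilon$. So $CK\eta\le\varepsilon/2$ when $A$ is large.

For the query count, let $V(\zeta)=\mathcal L_y(\sqrt h\,\zeta)$. Then $\|\nabla^2V-I\|\le c_0$ and $|\nabla V(0)|\le\sqrt{n/h}$. Gradient descent with unit step finds $\hat\zeta$ with $|\nabla V(\hat\zeta)|\le\eta/2$ in $O(\ell)$ queries. Translate $\hat\zeta$ to the origin and subtract the affine Taylor polynomial there. The result is an instance of Definition III.4, and by Lemma A.1(d) the subtraction changes the law by at most $\eta$. Step 2 therefore costs $\mathsf E(n,\eta)+O(\ell)$ queries. ∎

**Proof of Proposition IV.5.** Write $V(\zeta)=\mathcal L_y(\sqrt h\,\zeta)=|\zeta|^2/2+g(\zeta)$. Then $\|\nabla^2g\|\le c_0$ and $\|\nabla g\|_2\le b\triangleq c_0/\sqrt h$. Set

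$$\lambda=\Big\lceil C\log\frac n{h\eta}\Big\rceil,\qquad s=\frac1{7\lambda\sqrt n},\qquad T=\Big\lceil\frac{4\lambda}s\Big\rceil .$$

Start from $\zeta_0\sim N(0,I)$, perform the following round of [5] for $t=0,\dots,T-1$, and return $\sqrt h\,\zeta_T$.

1. Set $w=\zeta_t+\sqrt s\,\xi$.
2. Starting at $\hat\zeta=w$, repeat $\hat\zeta\leftarrow(w-s\nabla g(\hat\zeta))/(1+s)$ a total of $\lambda$ times.
3. Let $R(\xi)=V(\hat\zeta+\sqrt s\,\xi)-\sqrt s\langle\nabla V(\hat\zeta),\xi\rangle$. Draw $\xi_1,\xi_2$, and accept $\zeta_{t+1}=\hat\zeta+\sqrt s\,\xi_1$ with probability $\min\{1,e^G/2\}$, where $G=R(\xi_2)-R(\xi_1)$. Make at most $\lambda$ trials, and set $\zeta_{t+1}=\hat\zeta$ if all of them fail.

This uses $O(T\lambda)=O(\sqrt n\lambda^3)$ evaluations.

*Accuracy.* An exact round would draw $\zeta_{t+1}$ from $\beta_w\propto\exp(-V(\zeta)-|\zeta-w|^2/(2s))$. The initial divergence from the law proportional to $e^{-V}$ is at most $\mathbb E|\nabla g|^2\le n/h$, by the LSI. By Lemma A.2, $T$ exact rounds reduce it to at most $e^{-\lambda}n/h$.

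We now compare one actual round with an exact one. Since $|\nabla R(\xi)|\le2s|\xi|$, the Maurey–Pisier inequality [27] gives

$$\mathbb Ee^{\lambda G}\le\mathbb E\exp\big(\tfrac\pi2\lambda\langle\nabla R(\xi_1),\xi_2\rangle\big)\le(1-\pi^2\lambda^2s^2)^{-n/2}\le2 .$$

Weighting a proposal by $e^G/2$ without truncation yields a multiple of $\beta_{\hat w}$, where $\hat w=\hat\zeta+s\nabla V(\hat\zeta)$. Its mass is at least $1/2$ by Jensen's inequality. Truncation removes mass

$$\mathbb E(e^G/2-1)_+\le\mathbb E(e^G/2)^\lambda\le2^{1-\lambda}.$$

So each trial succeeds with probability at least $1/4$, and an accepted point is within $2^{2-\lambda}$ of $\beta_{\hat w}$ in TV.

The map in step 2 is a $\frac12$-contraction whose range has diameter at most $2\sqrt n\,b$. Moreover, $\hat w-w$ is $s$ times the difference of $\nabla g$ at its last two iterates. Hence $|\hat w-w|\le Cs2^{-\lambda}\sqrt{n/h}$, and Lemma A.1(d) gives $\mathrm{TV}(\beta_{\hat w},\beta_w)\le|\hat w-w|/\sqrt s$.

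Each round therefore has error at most $C(3/4)^\lambda\sqrt{n/h}$. For a large constant in $\lambda$, the $T$ round errors and the mixing error sum to at most $\eta$.

*Safety.* Consider the exact rounds, and let $Z_t=\langle\zeta_t,e\rangle$ for a rank-one $e$ with $|e|=1$. The law $\beta_w$ is $1/s$-strongly log-concave, and its mean satisfies $(1+s)\mathbb E\zeta=w-s\,\mathbb E\nabla g$. Lemma A.1(a) gives

$$\mathbb E[e^{\theta Z_{t+1}}\mid\zeta_t]\le\exp\Big(\frac{\theta Z_t+sb|\theta|}{1+s}+s\theta^2\Big).$$

Since $2/(1+s)^2+s\le2$, induction yields $\log\mathbb Ee^{\theta Z_t}\le b|\theta|+2\theta^2$. Lemma A.3 thus applies to every exact iterate $\sqrt h\,\zeta_t$. It also applies to $\sqrt h$ times every Gaussian drawn.

By (3), the union bound $C\sqrt n\lambda^3m\,81^de^{-c/h}$ is at most $\eta$. The actual and exact iterates can be coupled to agree with probability at least $1-\eta$. So with probability at least $1-2\eta$, all actual iterates and all Gaussians have spectral norm at most $u=\rho/(4\sqrt h)$.

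On that event, $\|w\|_2\le2u$. Each iterate of step 2 is a convex combination of $w$ and a value of $-\nabla g$, and $b\le u$, so its norm is at most $2u$. Each proposal has norm at most $3u<\rho/\sqrt h$. ∎

**Proof of Theorem IV.6.** Multiply $K=O(\kappa\ell^2)$ by the cost $O(\sqrt n\,\ell^3)$ from Proposition IV.5. Clipping is active in a given iteration with probability at most $3\eta$, and $3K\eta\le\varepsilon$. Without clipping, $\Lambda_y$ consists of $J=O(\log\ell)$ landing steps. The gradient of $f\circ\Lambda_y$ is obtained by backpropagation through these steps, using $O(J)$ products and one query. ∎

### D. Proofs in Sections IV-D and IV-E

**Proof of Theorem IV.7.** Let $g$ be a benchmark instance on $\mathbb R^{n'}$, and let $R=C\sqrt{n'+\log(1/\varepsilon)}$. For $u$ uniform on the sphere, $z=\sqrt d\,(u_1,\dots,u_{n'})$ has density proportional to $e^{-V_0}$ on $\{|z|^2<d\}$, where

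$$V_0(z)=-\tfrac{d-n'-2}2\log(1-|z|^2/d).$$

Differentiation shows that $\nabla^2V_0\succeq\frac{d-n'-2}dI$ on this domain. It also shows that $\|\nabla^2V_0-I\|\le CR^2/d\le c_0$ on $\{|z|\le2R\}$. Define

$$w(z)=\chi(|z|/R)\big(|z|^2/2+g(z)-V_0(z)\big),\qquad f(u)=w\big(\sqrt d\,(u_1,\dots,u_{n'})\big).$$

By (2), $\|\nabla^2w\|\le0.002$. Since $\nabla w(0)=0$, Assumption III.1 holds with $L=d/48$, and Lemma III.3 gives $\alpha=d/24$. Each query to $f$ takes at most one query to $g$.

Under $\mu$, the variable $z$ has potential $V_0+w$. This potential and $|z|^2/2+g$ are both $\frac12$-strongly convex with minimizer $0$, and they agree on $\{|z|\le R\}$. By Lemma A.1(c), each of the two laws gives that ball mass at least $1-\varepsilon$, so they are within $2\varepsilon$ in TV. An $\varepsilon$-accurate sample of $\mu$ therefore yields a $3\varepsilon$-accurate sample of the benchmark. ∎

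**Proof of Theorem IV.8.** Rescale so that $\tau=1$. Fix a small absolute constant $\beta$, and then take $1/h=C_\star(L+N+\log(1/\eta))$ with $C_\star$ large in terms of $\beta$.

Consider the chain that moves from $u$ to $W=u+\sqrt h\,\xi$, and then to a draw from

$$\mu^W(du')\propto e^{-f(u')-|u'-W|^2/(2h)}\,d\mathrm{vol}(u').$$

As in Lemma IV.2, it is within $\varepsilon/2$ of $\mu$ after $K=\tilde O(\kappa')$ steps. It suffices to implement each step with error $C\eta$, and then to choose $\eta\le\varepsilon/(CK)$ as in Theorem IV.4. We may assume $|W-u|\le\beta^2$, which fails with probability at most $\eta$.

*The chart.* Let $T$ be the tangent space at $u$, and put

$$E(x)=D\Phi(u)^+\big(\Phi(u+x)-D\Phi(u)x\big).$$

Then $E(0)=0$ and $DE(0)=0$, and the second and third derivatives of $E$ are bounded by one on the unit ball. For $z\in T$ and $v\in T^\perp$ of norm at most $1/10$, the point $u+z+v$ lies on $M'$ exactly when $v=-E(z+v)$.

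The map $v\mapsto-E(z+v)$ is a landing step with frozen Jacobian, and it is a $\frac12$-contraction of this ball. Let $w(z)$ be its fixed point. Implicit differentiation gives $w(0)=0$, $Dw(0)=0$, $\|Dw\|\le1$ and $\|D^2w\|,\|D^3w\|\le C$.

*The Euclidean problem.* In the coordinate $z$, the potential of $\mu^W$ is $|z|^2/(2h)+H(z)$ up to a constant, where

$$H=f(u+z+w)+\frac{|w|^2-2\langle z+w,W-u\rangle}{2h}-\frac12\log\det(I+Dw^\top Dw).$$

On $\{|z|\le2\beta\}$ we have $\|\nabla^2H\|\le C(L+n+\beta^2/h)\le C\beta^2/h$. Also $|\nabla H(0)|\le2\beta^2/h$. Let $H_1$ be the affine Taylor polynomial of $H$ at $0$, and replace $H$ by $H_1+\chi(|z|/\beta)(H-H_1)$.

By (2), the new function has Hessian of norm at most $c_0/h$ on all of $T$ when $\beta$ is small. After the centering used in Theorem IV.4, this gives a benchmark instance. The mode of the new law lies within $4\beta^2$ of $0$, so by Lemma A.1(c) it gives $\{|z|>\beta\}$ mass at most $\eta$. We draw $z$ from this law, move to $u+z+w(z)$ if $|z|\le\beta$, and otherwise stay at $u$.

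*Localization.* It remains to bound the $\mu^W$-mass outside the patch $\{|z|\le\beta\}$. A point $u'$ outside the patch has $t=|u'-u|>\beta$. Its unnormalized density is at most

$$e^{-f(u)+Lt-t^2/(8h)}\le e^{-f(u)-t^2/(16h)} .$$

On the smaller patch $\{|z|\le\beta^2\}$, the density is at least $e^{-f(u)-5\beta^4/h}$. That patch has volume at least $\omega\beta^{2n}$, where $\omega$ is the volume of the unit $n$-ball.

Covering $M'\cap B(u,t)$ by charts centered on a $\frac1{10}$-net shows that its volume is at most $(1+20t)^N\omega$. Summing over the shells $j\beta<t\le(j+1)\beta$ bounds the outside mass by

$$\beta^{-2N}\sum_{j\ge1}(2j)^N\exp\Big(-\frac{j^2\beta^2}{16h}+\frac{5\beta^4}h\Big)\le\eta .$$

The two laws are proportional on the patch, so each step has error at most $C\eta$. Finally, $\mathsf E(n,\eta)\le\sqrt n\,\mathrm{polylog}(n/\eta)$ by [5], [6]. ∎
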